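# OPTIMAL SMOOTHNESS OF MULTIPLIERS IN ISOPERIMETRIC CONTINUOUS-TIME OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how smooth the multiplier of the phase constraints can be chosen in an isoperimetric continuous-time maximization problem with convex data. Assume a Slater condition for the integral constraints. Consider a compact time interval on which the active set is constant, the data have subgradients of class $W^{3,1}$ along the maximizer, and the active subgradients satisfy the constant rank condition. On such an interval there is a multiplier of class $W^{3,1}$. This cannot be improved. For every non-simple vertex of a polytope and every modulus of continuity, we construct a problem with $C^\infty$ data whose unique maximizer rests at that vertex and for which no multiplier has a second derivative with that modulus. The positive result comes from a theorem of the alternative in $W^{3,1}$.

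**Keywords:** Continuous-time programming, isoperimetric problems, regularity of multipliers, theorems of the alternative, Riesz decomposition.

**MSC:** 90C46, 90C31, 46E35.

## 1. INTRODUCTION

We study the problem

$$
\begin{aligned}
&\text{maximize}\quad \mathcal J(x)=\int_0^T f(t,x(t))\,dt\\
&\text{subject to}\quad \int_0^T h_i(t,x(t))\,dt\ge 0,\quad i=1,\dots,m,\\
&\qquad g_j(t,x(t))\ge 0,\quad j=1,\dots,k,\quad\text{a.e. in }[0,T],\\
&\qquad x\in L_\infty([0,T],\mathbb R^n),
\end{aligned}\tag{P}
$$

whose data are convex, and possibly nondifferentiable, in $x$. Vicanović [1] used a theorem of the alternative from [2] to formulate optimality conditions for (P), with a constant multiplier $\hat u$ for the integral constraints and a multiplier $\hat v\in L_\infty$ for the phase constraints. We ask how far "$\hat v\in L_\infty$" can be improved when the data depend smoothly on time. Since the multiplier need not be unique, this is a question about the best selection.

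Problems without phase constraints are treated in [3], and differentiable continuous-time programs in [4, 5]. Classical sources of Lipschitz multipliers are linear independence with a second-order condition [6] and the Lipschitz dependence of a polyhedron on its right-hand side [7]. Krylov [8] showed that a $C^2$ map with bounded derivatives and values in a polytope has barycentric coordinates with Lipschitz square roots. Criteria for the existence of $C^m$ selections are given in [9] and, for semialgebraic coefficients on the line, in [10].

The closest earlier work is that of Nagel and Rudin [11] on smooth Riesz decompositions, which correspond to the cone over a square. To the best of our knowledge, the threshold in the scale $C^r$ on the line ($C^2$ is preserved, higher classes are not) goes back to them, and we make no claim to it. We show that $C^2$ is not the final answer: there is a third derivative, and its exact integrability is $L_1$.

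Our results are as follows.

* Under a Slater condition, $\hat v$ can be chosen in $W^{3,1}$ on every compact interval with a constant active set and with $W^{3,1}$ subgradients, the active ones having constant rank (Theorem 8). Linear independence and strict complementarity are not needed.
* At every non-simple vertex of a polytope there are $C^\infty$ problems satisfying all these hypotheses, and those of [1], for which no multiplier has $\hat v''$ with a prescribed modulus of continuity (Theorem 11). In particular, $\hat v'''\in L\log L$ can fail.

We do not use [1, Theorem 6], because as printed it needs a further hypothesis; see Example 9(b).

Section 2 proves the theorem of the alternative. Section 3 applies it to (P), and Section 4 shows that the result is sharp.

## 2. PRELIMINARIES

For a nondegenerate compact interval $\Delta$, write $W(\Delta)=W^{3,1}(\Delta)$ for the $C^2$ functions with absolutely continuous second derivative. This space is closed under products and under division by nowhere vanishing elements. Let $W_c$ be the compactly supported functions of this class on $\mathbb R$, and let $\|\cdot\|_1$ be the norm of $L_1(\mathbb R)$.

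We use two classical theorems. By Lyapunov's theorem, the range of a nonatomic $\mathbb R^N$-valued measure is convex. By the Banach–Zarecki theorem, a continuous function of bounded variation that maps null sets to null sets is absolutely continuous.

The following condition is modelled on Janin's [12].

**Definition 1.** *A finite family of maps $b_j:\Delta\to\mathbb R^n$ has constant rank if, for every set $S$ of indices, the rank of $\{b_j(t):j\in S\}$ is independent of $t\in\Delta$.*

For a positive function $w$ put
$$q_w=\frac{(w')^2}{w},\qquad E_w=2w''-q_w,\qquad\text{so that}\qquad q_w'=\frac{w'}{w}E_w. \tag{1}$$
Glaeser [13] bounded $q_w$ in $L_\infty$, and Lions and Villani [14] bounded it in $L_p$; see [15] for higher roots. We need a bound on its total variation.

**Lemma 2.** *If $w>0$ is the sum of a constant and an element of $W_c$, then $\|q_w'\|_1\le4\|w'''\|_1$.*

*Proof.* By (1), $q_w'$ vanishes where $w'$ does. Let $(t_0,t_1)$ be a component of $\{w'\ne0\}$. It is bounded, and after reversing time if necessary, $w'>0$ on it. Since $E_w'=2w'''-(w'/w)E_w$, we have
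$$|E_w|'\le 2|w'''|-\frac{w'}{w}|E_w|=2|w'''|-|q_w'|\quad\text{a.e. in }(t_0,t_1).$$
As $w'(t_0)=0$, we have $E_w(t_0)=2w''(t_0)$. Integration gives
$$\int_{t_0}^{t_1}|q_w'|\le 2|w''(t_0)|+2\int_{t_0}^{t_1}|w'''|.$$
By Rolle's theorem, $w''$ has a zero in $(t_0,t_1)$, so $|w''(t_0)|\le\int_{t_0}^{t_1}|w'''|$. Summing over the components finishes the proof. □

**Lemma 3.** *Let $y,s\in W_c$ with $0\le y\le s$. Put $\Phi=y^2/s$ where $s>0$, and $\Phi=0$ elsewhere. Then $\Phi\in W_c$, and for an absolute constant $C$,*
$$\|\Phi'''\|_1\le C\,(\|y'''\|_1+\|s'''\|_1).\tag{2}$$

*Proof.* **Step 1.** We first prove (2) with $s+\varepsilon$ in place of $s$, where $\varepsilon>0$. In this step we keep the letter $s$ for that positive function. Put
$$\alpha=y/s\in[0,1],\qquad A=s\alpha'=y'-\alpha s'.$$
Then $\Phi'=2\alpha y'-\alpha^2s'$ and $\Phi''=2\alpha y''-\alpha^2s''+2\alpha'A$. Differentiate once more, using $y''-\alpha s''=A'+\alpha's'$ and $\alpha''A=\alpha'(A'-\alpha's')$. This gives
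$$\Phi'''=2\alpha y'''-\alpha^2s'''+6\alpha'A'.\tag{3}$$
It remains to estimate $\alpha'A'$.

For $\lambda\in\{1,2,3,4\}$, let $w=y+\lambda s=\beta s$, where $\beta=\alpha+\lambda$. Then
$$w'=A+\beta s',\qquad w''=A'+\alpha's'+\beta s'',\qquad q_w=\frac{\alpha'A}{\beta}+2\alpha's'+\beta q_s.$$
Substituting in (1), we obtain
$$\beta^2q_w'=\Big(\alpha'+\frac{s'}{s}\,\beta\Big)\Big(-\alpha'A+2A'\beta+E_s\beta^2\Big).\tag{4}$$

Fix $t$. The right side of (4) is the value at $\beta$ of a product $p_1p_2$, where the polynomials $p_1,p_2$ have degrees at most $1$ and $2$ and do not depend on $\lambda$. Let $|p|$ be the largest absolute value of a coefficient of $p$. A product of nonzero polynomials is nonzero, so compactness gives $|p_1||p_2|\le C_1|p_1p_2|$.

The four nodes $\alpha+\lambda$ lie in $[1,5]$ and have spacing $1$. Lagrange interpolation therefore gives $|p_1p_2|\le C_2\max_\lambda|(p_1p_2)(\alpha+\lambda)|$. Both constants are absolute. Hence
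$$2|\alpha'A'|\le|p_1||p_2|\le25\,C_1C_2\sum_{\lambda=1}^4|q'_{y+\lambda s}|.$$
Together with Lemma 2 and (3), this proves (2) with a constant independent of $\varepsilon$.

**Step 2.** We return to the original $s$. The functions $y^2/(s+\varepsilon)$ converge uniformly to $\Phi$. So the distribution $\Phi'''$ is a measure whose total variation satisfies (2). In particular, $\Phi\in C^1$ and $\Phi''$ has bounded variation. On the open set $\Omega=\{s>0\}$, the function $\Phi''$ is locally absolutely continuous.

Let $s(t_0)=0$. Then $y,s,\Phi$ and their first derivatives vanish at $t_0$. By Taylor's formula and $0\le\Phi\le s$,
$$\lim_{t\to t_0}\frac{2\Phi(t)}{(t-t_0)^2}=\begin{cases}y''(t_0)^2/s''(t_0),&s''(t_0)>0,\\0,&s''(t_0)=0.\end{cases}$$
Both one-sided limits of $\Phi''$ at $t_0$ equal this number. Thus $\Phi''$ is continuous.

The zeros of $s$ at which $s''>0$ are isolated, hence countable, and $\Phi''$ vanishes at all other zeros. So $\Phi''$ maps $\mathbb R\setminus\Omega$ to a countable set. It also maps null subsets of $\Omega$ to null sets. By the Banach–Zarecki theorem, it is absolutely continuous. □

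The next lemma says that $W(\Delta)$ has the Riesz interpolation property. The quotient in its proof is the classical formula for Riesz decompositions [11].

**Lemma 4.** *Let $(\varphi_i)$ and $(\psi_j)$ be finite nonempty families in $W(\Delta)$ with $\varphi_i\le\psi_j$ for all $i,j$. Then some $\theta\in W(\Delta)$ satisfies $\varphi_i\le\theta\le\psi_j$ for all $i,j$.*

*Proof.* It suffices to treat two lower and two upper functions. Indeed, an inserted function can replace two lower functions, so induction gives any number of lower functions. The same argument then applies to the upper ones. After subtracting $\varphi_1$, we may assume $\varphi_1=0$.

Suppose first that the four functions belong to $W_c$ and that the inequalities hold on $\mathbb R$. Put $s=\psi_1+\psi_2-\varphi_2$, so that $0\le\psi_j\le s$. Let $\theta=\psi_1\psi_2/s$, with $\theta=0$ where $s=0$. Since
$$\psi_1\psi_2=2\Big(\frac{\psi_1+\psi_2}{2}\Big)^2-\frac{\psi_1^2}{2}-\frac{\psi_2^2}{2},$$
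Lemma 3 gives $\theta\in W_c$. Clearly $0\le\theta\le\psi_j$. Where $s>0$, we have
$$\theta-\varphi_2=(\psi_1-\varphi_2)(\psi_2-\varphi_2)/s\ge0.$$
Where $s=0$, all four functions vanish.

On $\Delta$, a smooth partition of unity reduces the problem to a neighbourhood of each point $t_0$. If $t_0$ is interior, multiply all the functions by a nonnegative smooth cutoff equal to $1$ near $t_0$, and use the case just proved.

If $t_0$ is an endpoint, consider the 2-jets at $t_0$. A $C^2$ function with nonzero 2-jet does not change sign on a small one-sided neighbourhood. There are three cases.

* If $\varphi_1,\varphi_2$ have different jets, one of them is the larger near $t_0$ and serves as $\theta$. If $\psi_1,\psi_2$ have different jets, take the smaller.
* If the lower functions have jet zero and the upper functions have a common nonzero jet, take $\theta=\psi_1/2$. Each $\theta-\varphi_i$ and $\psi_j-\theta$ has the nonzero jet of the nonnegative function $\psi_1/2$, so it is nonnegative near $t_0$.
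* If all four jets vanish, extension by zero across $t_0$ preserves the class and the inequalities. The cutoff argument then applies. □

**Theorem 5. (Theorem of the alternative in $W^{3,1}$)** *Let $a,b_1,\dots,b_k\in W(\Delta,\mathbb R^n)$, and let $(b_j)$ have constant rank. Exactly one of the following holds.*

(i) *There is $v\in W(\Delta,\mathbb R^k_+)$ with $\sum_jv_jb_j=a$ on $\Delta$.*

(ii) *There is $\xi\in L_\infty(\Delta,\mathbb R^n)$ with $\langle b_j,\xi\rangle\ge0$ a.e. for every $j$, and $\int_\Delta\langle a,\xi\rangle\,dt<0$.*

*Proof.* The two statements are clearly incompatible. Assume that (ii) fails. Let $K(t)$ be the convex cone generated by the $b_j(t)$, and put $\xi(t)=\Pi_{K(t)}a(t)-a(t)$, where $\Pi$ is the metric projection.

The function $\xi$ is bounded. It is measurable, because it is minus the gradient at $a(t)$ of $\frac12\operatorname{dist}^2(\cdot,K(t))$, which is measurable in $t$. Moreover, $\langle b_j,\xi\rangle\ge0$ and $\langle a,\xi\rangle=-|\xi|^2$. Therefore
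$$a(t)\in K(t)\quad\text{a.e. in }\Delta.\tag{5}$$

We deduce (i) from (5) by Fourier–Motzkin elimination, using induction on $k$. The case $k=0$ is trivial. Let $K'(t)$ be the cone generated by $b_1(t),\dots,b_{k-1}(t)$. It suffices to find a nonnegative $v_k\in W(\Delta)$ with $a-v_kb_k\in K'$ a.e.

By constant rank, a fixed subfamily of $b_1,\dots,b_{k-1}$ is a basis of their span at every time. Also, $b_k$ lies in this span either always or never. Coordinates with respect to an independent family are computed from its Gram system by Cramer's rule, so they belong to $W(\Delta)$.

If $b_k$ is never in the span, adjoin it to the basis and let $v_k$ be the last coordinate of $a$. By (5), this function has the required properties.

Otherwise, pass to coordinates in the basis. If the span is $\{0\}$, take $v_k=0$. In the remaining case we may assume that $K'(t)$ is full-dimensional in $\mathbb R^n$. Consider the linear forms
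$$\ell_t(y)=\pm\det\big(b_{j_1}(t),\dots,b_{j_{n-1}}(t),y\big),\qquad j_1<\dots<j_{n-1}<k.$$
By continuity and constant rank, each $\ell_t(b_j(t))$, $j\le k$, is always positive, always negative, or identically zero. Let $\mathcal L$ consist of the forms that are nonnegative on $b_1,\dots,b_{k-1}$. Every facet of $K'(t)$ contains $n-1$ independent generators, so
$$K'(t)=\{y:\ell_t(y)\ge0\text{ for all }\ell\in\mathcal L\}.$$

We must therefore solve
$$v_k\ge0,\qquad \ell(a)\ge v_k\,\ell(b_k)\quad(\ell\in\mathcal L).$$
By (5), this system is solvable at almost every $t$. The inequalities with $\ell(b_k)=0$ thus hold automatically. The others are finitely many lower and upper bounds on $v_k$, all in $W(\Delta)$. Every lower bound is at most every upper bound a.e., and hence everywhere by continuity. Lemma 4 provides $v_k$. If there is no upper bound, a large constant will do. □

## 3. NECESSARY OPTIMALITY CONDITIONS

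As in [1], the functions $f,h_i,g_j$ are measurable in $t$ and convex in $x$, and they are bounded on bounded sets of $x$, uniformly for almost all $t$. The symbol $\partial_x$ denotes the convex subdifferential. Let $\mathcal C$ be the set of $x\in L_\infty([0,T],\mathbb R^n)$ that satisfy the phase constraints.

Our *Slater condition* is that some $\bar x\in\mathcal C$ satisfies $\int_0^Th_i(t,\bar x(t))\,dt>0$ for all $i$. Any bounded measurable Slater point in the sense of [1] has this property.

Fix a global maximizer $\hat x$ of (P), and put $L=f+\sum_i\hat u_ih_i+\sum_j\hat v_jg_j$.

**Definition 6.** *A multiplier on an interval $\Delta\subset[0,T]$ is a pair consisting of $\hat u\in\mathbb R^m_+$ and a measurable $\hat v:\Delta\to\mathbb R^k_+$ such that, for almost every $t\in\Delta$,*
$$\hat v_j(t)g_j(t,\hat x(t))=0\ \text{ for all }j,\qquad L(t,x)\ge L(t,\hat x(t))\ \text{ for all }x\in\mathbb R^n.\tag{6}$$

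These are conditions 1–3 of [1, Theorem 6].

**Definition 7.** *A nondegenerate compact interval $\Delta\subset[0,T]$ is admissible if the following hold.*

(a) *The set $J_0=\{j:g_j(t,\hat x(t))=0\}$ is the same for almost all $t\in\Delta$.*

(b) *There are $a_0,\dots,a_m$ and $b_j$, $j\in J_0$, in $W(\Delta,\mathbb R^n)$ such that, a.e. in $\Delta$,*
$$a_0(t)\in\partial_xf(t,\hat x(t)),\quad a_i(t)\in\partial_xh_i(t,\hat x(t))\ \ (i\ge1),\quad b_j(t)\in\partial_xg_j(t,\hat x(t)).$$

(c) *The family $(b_j)_{j\in J_0}$ has constant rank.*

Suppose, for example, that the $g_j$ do not depend on $t$ and that $\hat x$ is constant on $\Delta$. Then any constant subgradients $b_j$ will do. In this case admissibility places no restriction on the convex functions $g_j$, however degenerate or nonsmooth they are.

**Theorem 8.** *Let $\hat x$ be a global maximizer of (P), and let the Slater condition hold. There is $\hat u\in\mathbb R_+^m$, with $\hat u_i\int_0^Th_i(t,\hat x(t))\,dt=0$ for all $i$, such that every admissible interval $\Delta$ carries a multiplier $(\hat u,\hat v)$ with $\hat v\in W^{3,1}(\Delta,\mathbb R^k_+)$.*

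*Proof.* We obtain $\hat u$ by the classical argument of [3]. Two elements of $\mathcal C$ can be pasted along any measurable set, so by Lyapunov's theorem the set
$$\Big\{\Big(\mathcal J(x)-\mathcal J(\hat x),\ \int_0^Th_1(t,x(t))\,dt,\ \dots,\ \int_0^Th_m(t,x(t))\,dt\Big):x\in\mathcal C\Big\}$$
is convex. It misses the open positive orthant. Hence there is a nonzero $(u_0,\hat u)\ge0$ such that
$$u_0\big(\mathcal J(x)-\mathcal J(\hat x)\big)+\sum_i\hat u_i\int_0^Th_i(t,x(t))\,dt\le0\qquad(x\in\mathcal C).$$
Taking $x=\bar x$ shows that $u_0>0$, and we normalize $u_0=1$. Taking $x=\hat x$ gives the complementarity relations. Thus $\hat x$ maximizes $\int_0^TH(t,x(t))\,dt$ over $\mathcal C$, where $H=f+\sum_i\hat u_ih_i$.

Let $\Delta$ be admissible, and put $a=-a_0-\sum_{i\ge1}\hat u_ia_i$. We exclude alternative (ii) of Theorem 5 for $a$ and $(b_j)_{j\in J_0}$ by the linearization used in [16] and [1, Lemma 4]. Suppose that $\xi$ satisfies (ii). For $\nu\in\mathbb N$ let
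$$M_\nu=\{t\in\Delta:\langle a(t),\xi(t)\rangle<0,\ \ g_j(t,\hat x(t)+\xi(t)/\nu)\ge0\text{ for all }j\}.$$

At almost every $t$, the inequalities for $j\in J_0$ hold for all $\nu$, by convexity. Those for $j\notin J_0$ hold for large $\nu$, by continuity. So some $M_\nu$ has positive measure. The function $x=\hat x+\mathbf 1_{M_\nu}\xi/\nu$ belongs to $\mathcal C$, and
$$\int_0^T\big(H(t,x(t))-H(t,\hat x(t))\big)\,dt\ge-\frac1\nu\int_{M_\nu}\langle a,\xi\rangle\,dt>0,$$
a contradiction.

Theorem 5 now gives nonnegative $\hat v_j\in W(\Delta)$ with $\sum_{j\in J_0}\hat v_jb_j=a$. Put $\hat v_j=0$ for $j\notin J_0$. Then $0\in\partial_xL(t,\hat x(t))$ a.e. in $\Delta$, which proves (6). □

One consequence is that $\hat v$ can be approximated uniformly on $\Delta$, with error $O(N^{-3})$, by a piecewise quadratic with at most $2N$ pieces. Choose pieces of length at most $|\Delta|/N$, each carrying at most $1/N$ of $\int_\Delta|\hat v'''|$, and use Taylor's formula.

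The examples below refer to the regularity condition of [1, Definition 5]. It concerns the linearized functions $\phi_l(t,x)$ of system (S) in that paper. For all $x$ outside a ball, it requires a unit vector $e$ with $\langle\nabla_x\phi_l,e\rangle\ge\kappa$ for every $l$ at which $\max_l\phi_l(t,x)$ is attained, where $\kappa>0$ is fixed.

This condition holds whenever $\hat x\equiv z$, the data are affine in $x$, and some time-independent $g_j$ define a bounded set. Indeed, the functions $-g_j$ are then among the $\phi_l$, so $\max_l\phi_l(t,x)\ge\kappa|x-z|$ for large $|x-z|$. Since $\phi_l(t,z)\le0$, the vector $e=(x-z)/|x-z|$ works.

**Example 9.** *In Theorem 8, none of the constant active set, constant rank, or convexity of the $g_j$ can be omitted.* In each case take $m=1$ and $h_1\equiv1$.

(a) Let $T=1$, $f=-x$ and $g_{1,2}=x\pm(t-\frac12)$. Then $\hat x=|t-\frac12|$. The multiplier $\hat v$ is unique and jumps at $t=\frac12$, where the active set changes.

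(b) Let $T=1$, $f=-x$, $g_1=tx$ and $g_{2,3}=1\pm x$. Then $\hat x=0$, and (6) forces $\hat v_1=1/t$. The rank drops at $t=0$.

The Slater and regularity conditions of [1] both hold here, so the assertion $\hat v\in L_\infty$ of [1, Theorem 6] is false as printed. Its proof applies a theorem about pointwise inequalities to a system that contains integrals.

(c) Let $T=2\pi$ and $n=3$, and put
$$B_\pm=\{(y_1,y_2,1):y_1^2+y_2^2\le1,\ \pm y_2\ge0\},\qquad g_\pm(x)=\min_{b\in B_\pm}\langle b,x\rangle.$$
These constraints are concave and independent of time. Let $f=-\langle a(t),x\rangle$ with $a(t)=(\cos t,\sin t,1)$. Then $\hat x=0$ is a global maximizer, and both constraints have the constant supergradient $(0,0,1)$ there.

Stationarity of $L$ means that $a(t)\in\hat v_+B_++\hat v_-B_-$. Since $a(t)$ is an extreme point of the disc $B_+\cup B_-$, this forces $\hat v=(1,0)$ on $(0,\pi)$ and $\hat v=(0,1)$ on $(\pi,2\pi)$. So without convexity, nonsmooth constraints can rule out even a continuous multiplier.

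## 4. SHARPNESS OF THE RESULT

The obstruction is a quadratic curve with no nonnegative quadratic representation. Its existence also follows from the theorem of [17] that the minimal and maximal tensor products of two non-simplicial proper cones differ. We give a direct proof of the form we need.

**Lemma 10.** *Let the nonzero vectors $b_j$, finitely many, generate a pointed full-dimensional cone $K\subset\mathbb R^n$ with more than $n$ extreme rays. There are vectors $c,c',d$ with $\pm d\notin K$ such that $Q(\tau)=c+\tau d+\tau^2c'$ has the following properties.*

1. *$Q(0)\in K$, and $Q(\tau)\in\operatorname{int}K$ for $\tau\ne0$.*
2. *There is no representation $Q=\sum_jp_jb_j$ with polynomials $p_j$ of degree at most $2$ that are nonnegative on $\mathbb R$.*

*Proof.* Every extreme ray is missed by some facet. If each facet missed only one extreme ray, the facet functionals would show that the extreme rays are linearly independent, which is impossible. So some facet $F=K\cap\ker\ell$, with $\ell\ge0$ on $K$, misses at least two.

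Take a polytope that is a base of $K$. It has an edge on which $\ell>0$. If the face maximizing $\ell$ has positive dimension, take any edge of that face. Otherwise take a nonmaximizing vertex with $\ell>0$, and an edge from it along which $\ell$ increases. This edge generates a two-dimensional face $G$ of $K$ with $F\cap G=\{0\}$.

Since $\dim F+\dim G=n+1$, there is a nonzero $d\in\operatorname{span}F\cap\operatorname{span}G$. Neither $d$ nor $-d$ lies in $K$, because it would then lie in $F\cap G$. Choose $c\in\operatorname{relint}F$ and $c'\in\operatorname{relint}G$. Scale $d$ so that $c\pm d\in\operatorname{relint}F$ and $c'\pm d\in\operatorname{relint}G$.

Write $Q=(c+\tau d)+\tau^2c'$ for $|\tau|\le1$, and $Q=c+\tau^2(c'+d/\tau)$ for $|\tau|\ge1$. For $\tau\ne0$, this is the sum of a relatively interior point of the facet $F$ and a point of $K\setminus F$. Such a sum lies in no proper face, which proves 1.

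Suppose that $Q=\sum_j(\alpha_j+\beta_j\tau+\gamma_j\tau^2)b_j$ with nonnegative polynomials. Then $\alpha_j,\gamma_j\ge0$ and $\beta_j^2\le4\alpha_j\gamma_j$. Since $\sum\alpha_jb_j=c\in F$, we have $\alpha_j>0$ only if $b_j\in F$. Likewise, $\gamma_j>0$ only if $b_j\in G$. Hence $\alpha_j\gamma_j=0$ and $\beta_j=0$ for all $j$. This gives $d=0$, a contradiction. □

A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(\delta)\to0$ as $\delta\to0$. The device used below, placing ever narrower quadratic wells inside small bumps, is familiar from counterexamples on square roots of smooth functions [18].

**Theorem 11.** *Let nonconstant affine functions $g_j$ define a polytope $X=\{x:g_j(x)\ge0\text{ for all }j\}\subset\mathbb R^n$ with nonempty interior. Let $z$ be a vertex lying on more than $n$ facets. Let $\omega$ be a modulus, and let $Z\subset[0,T]$ be nonempty, closed and nowhere dense. There are $C^\infty$ functions $f(t,x)$ and $h_1(x)$, affine in $x$, such that problem (P) with $m=1$ has the following properties.*

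1. *$\hat x\equiv z$ is a global maximizer, and it is the only one if $Z$ has measure zero.*
2. *The interval $[0,T]$ is admissible, and the Slater and regularity conditions of [1] hold.*
3. *If an interval $U$ is a neighbourhood in $[0,T]$ of a point of $Z$, then no multiplier on $U$ has $\hat v\in C^2(U)$ and satisfies, for some constant $C$,*
$$|\hat v''(t)-\hat v''(t')|\le C\,\omega(|t-t'|)\qquad(t,t'\in U).\tag{7}$$

*Proof.* Let $J_0$ be the active set at $z$, and let $b_j=\nabla g_j$. The cone $K$ generated by $(b_j)_{j\in J_0}$ is dual to the tangent cone of $X$ at $z$. It is pointed and full-dimensional, and its extreme rays correspond to the facets through $z$. Take $d$ and $Q$ from Lemma 10.

**Construction.** Choose $\zeta_i\in Z$, $i\ge1$, so that every point of $Z$ is a cluster point of this sequence. Choose successively pairwise disjoint nondegenerate compact intervals $I_i\subset(0,T)\setminus Z$, each lying within distance $1/i$ of $\zeta_i$. Let $t_i$ be the midpoint of $I_i$.

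Let $\chi_i\ge0$ be smooth, positive exactly on the interior of $I_i$, and equal to $1$ near $t_i$. Let $\chi_0\ge0$ be smooth and vanish exactly on the closed set $Z\cup\bigcup_iI_i$. Define
$$a(t)=\chi_0(t)Q(1)+\sum_{i\ge1}\varepsilon_i\chi_i(t)\,\delta_i^2\,Q\Big(\frac{t-t_i}{\delta_i}\Big).$$

The polynomial $\delta^2Q(\tau/\delta)$ has coefficients bounded uniformly in $0<\delta\le1$. So we can first choose $\varepsilon_i>0$ such that the $i$-th term has $C^i$ norm at most $2^{-i}$, whatever $\delta_i\le1$ is. We then choose $\delta_i$ so small that
$$\chi_i=1\ \text{ on }[t_i-i\delta_i,\,t_i+i\delta_i],\qquad\omega(i\delta_i)\le\varepsilon_i/i.\tag{8}$$
The function $a$ is $C^\infty$, takes values in $K$, and vanishes on $Z$. Outside $Z$ and a countable set, it lies in $\operatorname{int}K$. Put
$$f(t,x)=-\langle a(t)+d,\,x-z\rangle,\qquad h_1(x)=\langle d,\,x-z\rangle.$$

**Properties 1 and 2.** For every feasible $x$,
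$$\mathcal J(x)=-\int_0^T\langle a(t),x(t)-z\rangle\,dt-\int_0^Th_1(x(t))\,dt\le0=\mathcal J(\hat x).$$
Equality forces $x(t)=z$ at almost every $t$ with $a(t)\in\operatorname{int}K$. This proves 1.

Admissibility is clear. Since $-d\notin K$, the function $h_1$ is positive at some point of $X$, and hence at some interior point. That point is a Slater point. The regularity condition was checked before Example 9.

**Property 3.** Suppose that such a multiplier exists. The Lagrangian is affine in $x$, so (6) gives
$$\sum_{j\in J_0}\hat v_j(t)b_j=a(t)+(1-\hat u)d.$$
By continuity, this holds at every $t\in U$. At a point of $Z$ it gives $(1-\hat u)d\in K$, so $\hat u=1$.

Infinitely many $I_i$ lie in $U$. For these $i$, define
$$V_i(\tau)=\frac{\big(\hat v_j(t_i+\delta_i\tau)\big)_{j\in J_0}}{\varepsilon_i\delta_i^2},\qquad|\tau|\le i.$$
Then $V_i\ge0$ and $\sum_jV_{ij}b_j=Q$. Some linear functional is positive on every $b_j$, $j\in J_0$. Hence the $V_i$ are bounded on $[-1,1]$, uniformly in $i$.

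By (7) and (8), $|V_i''(\tau)-V_i''(0)|\le C/i$ for $|\tau|\le i$. So the difference between $V_i$ and its quadratic Taylor polynomial at $0$ tends to zero uniformly on compact sets. These polynomials are bounded on $[-1,1]$, and a subsequence of them converges. The limit is a family of polynomials $p_j$ of degree at most $2$, nonnegative on $\mathbb R$, with $\sum_jp_jb_j=Q$. This contradicts Lemma 10. □

The assumption on $z$ is necessary. At a simple vertex, $K$ is generated by $n$ independent vectors $b_j$. The coordinates in this basis of the function $a$ from the proof of Theorem 8 then form a multiplier as smooth as the data.

**Corollary 12.** *Consider all problems (P) with $C^\infty$ data, satisfying the Slater condition, together with a global maximizer for which $[0,T]$ is admissible.*

1. *For an integer $r\ge0$ and $1\le p\le\infty$, all of them have a multiplier with $\hat v\in W^{r,p}(0,T)$ if and only if $r-1/p\le2$.*
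2. *For every strictly increasing $\Psi:[0,\infty)\to[0,\infty)$ with $\Psi(y)/y\to\infty$, one of them has $\int_0^T\Psi(|\hat v'''|)\,dt=\infty$ for every multiplier with $\hat v\in W^{3,1}$.*

*Proof.* Put
$$\omega(\delta)=\inf_{M\ge1}\Big(M\delta+\sup_{y\ge M}\frac{y}{\Psi(y)}\Big).$$
This is a modulus. Splitting $|\hat v'''|$ at the level $M$ shows that $\int\Psi(|\hat v'''|)<\infty$ implies (7). So 2 follows from Theorem 11.

If $r-1/p\le2$, then $W^{3,1}\subset W^{r,p}$, and Theorem 8 applies. Otherwise $W^{r,p}\subset W^{3,p'}$ for some $p'>1$, and we use 2 with $\Psi(y)=y\log(1+y)$. □

**Example 13.** *A square pyramid shows where the exponent comes from.* Take
$$g_{1,2}=x_3\pm x_1,\qquad g_{3,4}=x_3\pm x_2,\qquad g_5=1-x_3,\qquad z=0,$$
and let
$$Q(\tau)=(b_1+b_3)+\tau(b_1-b_3)+\tau^2(b_2+b_4).$$
The nonnegative representations of $Q(\tau)$ in terms of $b_1,\dots,b_4$ are
$$(1+\theta,\ \ \tau^2-\tau+\theta,\ \ 1-\theta,\ \ \tau^2+\tau-\theta),\qquad|\theta|\le1,\quad|\theta-\tau|\le\tau^2.$$
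No polynomial $\theta(\tau)$ satisfies both inequalities, but $\theta=\tau/(1+\tau^2)$ does. For the rescaled data $\delta^2Q(t/\delta)$, the corresponding multiplier contains the term $\delta^2\theta(t/\delta)$. Its third derivative has $L_1$ norm independent of $\delta$, and concentrates at one point as $\delta\to0$.

## 5. CONCLUSION

Under a Slater condition, $W^{3,1}$ is the optimal class for the phase multiplier of (P) on admissible intervals. It is attained as soon as the subgradients belong to it. Even for $C^\infty$ data and a fixed polytope with a non-simple vertex, no better integrability of the third derivative can be guaranteed. Convexity is what permits nonsmooth phase constraints here, because it lets us work with any one selection of their subgradients. We have not determined whether smooth data always yield a multiplier in the critical fractional spaces $W^{2+1/p,\,p}$, $1<p<\infty$.
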